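\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\DNN}{\operatorname{DNN}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Matching Stationary Points in Optimization over ReLU Networks:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization problems that contain a trained ReLU network, either embedded directly or described by complementarity constraints. Yang, Balaprakash, and Leyffer state that, under a general position hypothesis, the stationary points of the first formulation are the strongly stationary points of the second. We show that one implication of this statement is false, and that it fails for some linear objective wherever the network is not differentiable. We prove the other implication in full. We then restore the equivalence in two ways, with no added hypothesis: strong stationarity corresponds to directional stationarity, and the chain-rule condition of those authors corresponds to C-stationarity. The proofs use forward and backward substitution and one linear system.
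\end{abstract}

\section{Introduction and Background}\label{sec:intro}

Our subject is the \emph{embedded formulation}
\begin{equation}\label{eq:emb}
 \mathop{\rm minimize}_x\; f(x,\DNN(x))\quad\text{subject to}\quad c(x,\DNN(x))\le 0 .
\end{equation}
The network has fixed weights, and its output $\DNN(x)=x^L$ is computed from $x^0=x\in\R^n$ by the forward pass
\begin{equation}\label{eq:net}
 x^\ell=\max\{(W^\ell)^Tx^{\ell-1}+b^\ell,\,0\},\qquad \ell=1,\dots,L.
\end{equation}
Making every $x^\ell$ a variable turns \eqref{eq:emb} into a mathematical program with complementarity constraints (MPCC):
\begin{equation}\label{eq:mpcc}
\begin{array}{ll}
 \displaystyle\mathop{\rm minimize}_{x^0,\dots,x^L} & f(x^0,x^L)\\
 \text{subject to} & c(x^0,x^L)\le0,\\
 & 0\le x^\ell\ \perp\ x^\ell-(W^\ell)^Tx^{\ell-1}-b^\ell\ge0,\qquad \ell=1,\dots,L.
\end{array}
\end{equation}
We need only one standing assumption.

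\begin{assumption}
The functions $f$ and $c$ are continuously differentiable.
\end{assumption}

The main theorem of Yang, Balaprakash, and Leyffer \cite[Theorem~2]{YBL} concerns a point $x^*$ at which certain hyperplanes are in general position. It asserts that $x^*$ is stationary for \eqref{eq:emb}, in the sense of Clarke's generalized gradient, exactly when its forward pass is strongly stationary for \eqref{eq:mpcc}. (We refer throughout to the November 2021 version. Its model also has a constraint $x\in X$, which enters neither of its stationarity systems and which we omit.)

\emph{This assertion is false as stated, so we cannot prove it at full strength.} With a single neuron and no constraints, the objective $x-2\max\{x,0\}=-|x|$ is Clarke stationary at the origin, which is not strongly stationary. We therefore prove the implication that is true, together with corrected forms of the equivalence.

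\paragraph{Outline and Contributions.}
Section~\ref{sec:emb} describes the network near $x^*$. Its key step is Lemma~\ref{lem:prescribe}, in which the neurons that sit at their kinks have their outputs held at prescribed values. Switching such a neuron on or off, as in \cite{YBL}, tilts the hyperplanes of later neurons, so general position must be proved again for every activation pattern. Holding its output fixed only translates those hyperplanes, and the hypothesis applies as it stands.

Section~\ref{sec:mpcc} proves the corrected theorem, Theorem~\ref{thm:main}. It needs no counting of regions, no rank computation for other activation patterns, and no Karush--Kuhn--Tucker theorem or Farkas lemma. Section~\ref{sec:limits} verifies the counterexample and identifies the points at which the original assertion holds for all problem data.

\paragraph{Related Work.}
Strong stationarity and C-stationarity are taken from Scheel and Scholtes \cite{SS}. It is classical that, under the MPCC linear independence constraint qualification, the first is equivalent to the absence of feasible first-order descent directions while the second is weaker. Griewank and Walther \cite{GW} give multiplier conditions for first-order optimality of functions in abs-normal form under their linear independence kink qualification, which plays the role of general position. Hegerhorst-Schultchen, Kirches, and Steinbach \cite{HKS} show by block elimination that the two qualifications are equivalent, and they match kink stationarity with strong stationarity.

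Theorem~\ref{thm:main}(a) is in substance that theory applied to the Lagrangian of \eqref{eq:emb}, and we claim only the short direct proof. In it, Lemma~\ref{lem:prescribe} replaces the passage to abs-normal form and the elimination. Reading off the sign of a multiplier by leaving one kink at a time is a standard device. Hinz and van de Geer \cite{HG} give a related test at the vertices of a ReLU network.

Jordan and Dimakis \cite{JD} study the chain rule for ReLU networks in general position. Our Proposition~\ref{prop:chain} appears in \cite{YBL} and, for scalar abs-smooth functions, in Baumg\"artner and Bethke \cite[Theorem~9]{BB}. Both papers first transfer the rank condition to all neighboring activation patterns. We avoid that step and keep their final averaging argument. The backward substitution in Theorem~\ref{thm:main}(b) comes from \cite[Proposition~5]{YBL}, and the scalar fact that makes it reversible is the one behind C-stationarity in \cite{SS}.

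\section{The Embedded Formulation}\label{sec:emb}

Fix a feasible point $x^*$ of \eqref{eq:emb}, with forward pass $\bar x=(\bar x^0,\dots,\bar x^L)$. Each notion of stationarity below asks for a multiplier $\mu\ge0$ with $\mu^Tc(\bar x^0,\bar x^L)=0$. All our implications preserve $\mu$, so we fix it as well. Its sign is never used, and equality constraints can be treated in the same way. Put
\[
 \Phi(x)=f(x,\DNN(x))+\mu^Tc(x,\DNN(x)),
\]
and let $g^0$ and $g^L$ be the gradients of $f+\mu^Tc$ in its first and second arguments at $(\bar x^0,\bar x^L)$.

\subsection{Three Notions of Stationarity}

We use a single index $j$ for neurons. In a formula involving $j$, the letter $\ell$ is its layer, $w_j$ its column of $W^\ell$, and $b_j$ its bias. Let $I^+$, $I^0$, and $I^-$ be the sets of neurons whose input $w_j^T\bar x^{\ell-1}+b_j$ is positive, zero, and negative. Call a vector $\kappa=(\kappa^1,\dots,\kappa^L)$ \emph{admissible} if $\kappa_j=1$ on $I^+$, $\kappa_j\in[0,1]$ on $I^0$, and $\kappa_j=0$ on $I^-$, and write
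\[
 J(\kappa)=W^1\diag(\kappa^1)\cdots W^L\diag(\kappa^L).
\]
For a locally Lipschitz map $F$, Clarke's set $\partial F(x^*)$ is the convex hull of all limits of $\nabla F$ along sequences of points of differentiability tending to $x^*$ \cite{Clarke}. Here $\nabla F$ is the transposed Jacobian.

\begin{definition}
The point $x^*$ is
\begin{enumerate}
\item \emph{Clarke stationary} if $0\in\partial\Phi(x^*)$;
\item \emph{chain-rule stationary} if $g^0+J(\kappa)g^L=0$ for some admissible $\kappa$;
\item \emph{directionally stationary} if the one-sided derivative $\Phi'(x^*;h)$ is nonnegative for all $h\in\R^n$.
\end{enumerate}
\end{definition}

The first notion is the definition adopted in \cite{YBL}. The second, with $J(\kappa)\in\partial\DNN(x^*)$, is the condition used in the theorems of that paper. Our results cover both readings.

\subsection{Local Behavior of the Network}

For a displacement $d=(d^0,\dots,d^L)$ of $\bar x$, let $s_j(d)=d_j-w_j^Td^{\ell-1}$ be the change in the slack of neuron $j$, and define
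\[
 T=\bigl\{d:\ s_j(d)=0\text{ on }I^+,\quad \min\{d_j,s_j(d)\}=0\text{ on }I^0,\quad d_j=0\text{ on }I^-\bigr\}.
\]

\begin{lemma}\label{lem:local}
For each $h\in\R^n$ there is exactly one $d=d(h)\in T$ with $d^0=h$. For all small $h$, the forward pass of $x^*+h$ is $\bar x+d(h)$. For all $d\in T$,
\begin{equation}\label{eq:dir}
 \Phi'(x^*;d^0)=(g^0)^Td^0+(g^L)^Td^L .
\end{equation}
\end{lemma}

\begin{proof}
Membership in $T$ says that $d_j$ equals $w_j^Td^{\ell-1}$ on $I^+$, $\max\{w_j^Td^{\ell-1},0\}$ on $I^0$, and $0$ on $I^-$. This determines $d(h)$ layer by layer as a continuous, positively homogeneous function of $h$. For small $h$ the nonzero neuron inputs keep their signs, so the increments in \eqref{eq:net} obey the same recursion. Differentiating $f+\mu^Tc$ along $\bar x+td$ gives \eqref{eq:dir}.
\end{proof}

To state the hypothesis of \cite{YBL}, consider the \emph{frozen network}, in which each neuron of $I^+$ returns its input and every other neuron returns zero. It agrees with the true network at $x^*$. Its input to a neuron $j\in I^0$ is thus an affine function $a_j^T(x-x^*)$. The hypothesis \cite[Proposition~2]{YBL} is that the zero sets of these functions are in general position: any $k$ of them meet in dimension $n-k$ if $k\le n$, and do not meet if $k>n$. Since they all contain $x^*$, this says that
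\begin{equation}\tag{GP}\label{eq:gp}
 \text{the vectors $a_j$, $j\in I^0$, are linearly independent.}
\end{equation}
The hypothesis enters our proofs only through the next lemma.

\begin{lemma}\label{lem:prescribe}
Assume \eqref{eq:gp}. Given numbers $u_j,v_j$ with $\min\{u_j,v_j\}=0$ for $j\in I^0$, there is $d\in T$ with $d_j=u_j$ and $s_j(d)=v_j$ for all $j\in I^0$.
\end{lemma}

\begin{proof}
Starting from an unknown $d^0=h$, set $d_j=w_j^Td^{\ell-1}$ on $I^+$, $d_j=u_j$ on $I^0$, and $d_j=0$ on $I^-$. The result is linear in $(h,u)$, and for $u=0$ the recursion is the linear part of the frozen network. Hence $s_j(d)=r_j(u)-a_j^Th$ for $j\in I^0$, where $r_j(u)$ does not depend on $h$. By \eqref{eq:gp}, some $h$ makes these numbers equal to the $v_j$. The corresponding $d$ lies in $T$.
\end{proof}

A first consequence is that the chain rule produces generalized gradients.

\begin{proposition}\label{prop:chain}
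Assume \eqref{eq:gp}. Then $J(\kappa)\in\partial\DNN(x^*)$ and $g^0+J(\kappa)g^L\in\partial\Phi(x^*)$ for every admissible $\kappa$.
\end{proposition}

\begin{proof}
Since $J$ is affine in each $\kappa_j$ separately and both sets are convex, we may suppose that $\kappa$ is binary. Take $d$ from Lemma~\ref{lem:prescribe} with $u_j=\kappa_j$ and $v_j=1-\kappa_j$. By Lemma~\ref{lem:local}, at $x^*+td^0$ with small $t>0$ a neuron $j\in I^0$ has input $t(u_j-v_j)=t(2\kappa_j-1)$, and the other inputs keep their signs. So no input vanishes, and the activation pattern is $\kappa$. Near this point the network is therefore affine, with $\nabla\DNN=J(\kappa)$. As $t\downarrow0$, the gradient $\nabla\Phi(x^*+td^0)$ tends to $g^0+J(\kappa)g^L$.
\end{proof}

\section{The Formulation with Complementarity Constraints}\label{sec:mpcc}

We recall the stationarity conditions for \eqref{eq:mpcc}, with the sign conventions of \cite[Definition~1]{YBL}.

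\begin{definition}[Scheel and Scholtes \cite{SS}]
Consider multipliers $\nu_1,\nu_2$, each with one entry per neuron, such that
\begin{gather}
 g^0+W^1\nu_2^1=0,\qquad
 \nu_1^\ell+\nu_2^\ell=W^{\ell+1}\nu_2^{\ell+1}\ \ (1\le\ell<L),\qquad
 \nu_1^L+\nu_2^L=g^L,\label{eq:adj}\\
 \nu_{1j}=0\text{ on }I^+,\qquad \nu_{2j}=0\text{ on }I^-.\label{eq:supp}
\end{gather}
The point $\bar x$ is \emph{strongly stationary} if such multipliers exist with $\nu_{1j},\nu_{2j}\ge0$ on $I^0$. It is \emph{C-stationary} if they exist with $\nu_{1j}\nu_{2j}\ge0$ on $I^0$.
\end{definition}

Comparing the coefficients of $d^0,\dots,d^L$ shows that \eqref{eq:adj} is equivalent to the identity
\begin{equation}\label{eq:id}
 (g^0)^Td^0+(g^L)^Td^L=\sum_j\bigl(\nu_{1j}\,d_j+\nu_{2j}\,s_j(d)\bigr)\qquad\text{for all }d.
\end{equation}
This brings us to the corrected theorem. Part~(c) contains the valid implication of \cite[Theorem~2]{YBL} under either reading.

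\begin{theorem}\label{thm:main}
Let $x^*$ be feasible for \eqref{eq:emb}, with forward pass $\bar x$.
\begin{enumerate}
\item[(a)] If $\bar x$ is strongly stationary, then $x^*$ is directionally stationary. Under \eqref{eq:gp} the converse holds.
\item[(b)] The point $\bar x$ is C-stationary if and only if $x^*$ is chain-rule stationary.
\item[(c)] Assume \eqref{eq:gp}. If $\bar x$ is strongly stationary, or merely C-stationary, then $x^*$ is Clarke stationary, and it is chain-rule stationary with $J(\kappa)\in\partial\DNN(x^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For any multipliers satisfying \eqref{eq:adj} and \eqref{eq:supp}, equations \eqref{eq:dir} and \eqref{eq:id} give
\begin{equation}\label{eq:key}
 \Phi'(x^*;d^0)=\sum_{j\in I^0}\bigl(\nu_{1j}\,d_j+\nu_{2j}\,s_j(d)\bigr)\qquad\text{for all }d\in T.
\end{equation}
At a strongly stationary point every term is nonnegative. Since every direction is the $d^0$ of some $d\in T$, the first claim follows.

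Conversely, let $x^*$ be directionally stationary, so that the linear form $(g^0)^Td^0+(g^L)^Td^L$ is nonnegative on $T$. The common kernel of the forms $d_j$ $(j\notin I^+)$ and $s_j(d)$ $(j\notin I^-)$ is a subspace contained in $T$. Our form must vanish on this subspace, so it is a linear combination of those forms. The coefficients satisfy \eqref{eq:supp} and \eqref{eq:id}, and hence \eqref{eq:key}. By Lemma~\ref{lem:prescribe}, we can make any one of the numbers $d_j,s_j(d)$ in \eqref{eq:key} equal to $1$ and all the others $0$. Each multiplier on $I^0$ is thus a directional derivative of $\Phi$, and so is nonnegative.

(b) Real numbers $\alpha,\beta$ satisfy $\alpha\beta\ge0$ exactly when $(\alpha,\beta)=((1-k)p,\,kp)$ for some $k\in[0,1]$ and $p\in\R$. Therefore \eqref{eq:supp} and the sign condition of C-stationarity together say that
\[
 \nu_{1j}=(1-\kappa_j)p_j,\qquad \nu_{2j}=\kappa_jp_j\qquad\text{for all }j,
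\]
for some admissible $\kappa$ and some real vector $p$. In these variables \eqref{eq:adj} reads
\[
 g^0+W^1\diag(\kappa^1)p^1=0,\qquad p^\ell=W^{\ell+1}\diag(\kappa^{\ell+1})p^{\ell+1}\ \ (1\le\ell<L),\qquad p^L=g^L.
\]
The last two relations define $p$, and the first then becomes $g^0+J(\kappa)g^L=0$.

(c) Strong stationarity implies C-stationarity. Apply (b) and Proposition~\ref{prop:chain}.
\end{proof}

\section{Limits of the Equivalence}\label{sec:limits}

\subsection{Failure of the Original Statement}

Take $n=L=1$, $\DNN(x)=\max\{x,0\}$, $f(x,y)=x-2y$, no constraints, and $x^*=0$. The objective is linear in $(x,y)$, so the convexity and smoothness assumptions of \cite{YBL} hold, with $X=[-1,1]$, say. Condition \eqref{eq:gp} holds because $a_1=1$. Since $\Phi(x)=-|x|$, we have $0\in\partial\Phi(0)=[-1,1]$. The chain-rule equation $1-2\kappa=0$ is solved by $\kappa=\frac12\in\partial\DNN(0)$. However, \eqref{eq:adj} reads $1+\nu_2=0$ and $\nu_1+\nu_2=-2$. Its only solution is $\nu_1=\nu_2=-1$, so $\bar x$ is not strongly stationary.

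The gap in \cite{YBL} is the last step of the proof of Theorem~2, where multipliers are recovered from $\kappa$. They are $(1-\kappa_j)p_j$ and $\kappa_jp_j$, and nothing forces $p_j\ge0$. The same failure occurs at every kink of the network.

\begin{proposition}\label{prop:sharp}
Assume \eqref{eq:gp}. If $\DNN$ is differentiable at $x^*$, then all five notions of stationarity agree, for every $f$ and $c$. Otherwise there is an unconstrained problem with linear $f$ for which $x^*$ is Clarke and chain-rule stationary but $\bar x$ is not strongly stationary.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} gives
\[
 \text{directional}\iff\text{strong}\implies\text{C}\iff\text{chain-rule}\implies\text{Clarke}.
\]
By Lemma~\ref{lem:local}, $\DNN(x^*+h)=\bar x^L+d^L(h)$ for small $h$. If $\DNN$ is differentiable at $x^*$, then the positively homogeneous map $d^L$ is linear, and $\Phi$ is continuously differentiable near $x^*$. Clarke stationarity then means $\nabla\Phi(x^*)=0$, which implies directional stationarity.

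Otherwise $d^L$ is not linear. Fix an admissible $\kappa$, choose $h$ with $q=d^L(h)-J(\kappa)^Th\ne0$, and set $f(x,y)=q^T(J(\kappa)^Tx-y)$. Then $g^0=J(\kappa)q$ and $g^L=-q$, so $x^*$ is chain-rule stationary and hence Clarke stationary. But $\Phi'(x^*;h)=-\|q\|^2<0$, so $\bar x$ is not strongly stationary.
\end{proof}

\subsection{Two Further Examples}

Replacing strong stationarity by C-stationarity does not give an equivalence with Clarke stationarity. Write $t_+=\max\{t,0\}$ and consider the two-layer network and objective
\[
 y_1=\bigl((x_1)_++(x_2+1)_+-1\bigr)_+,\qquad y_2=\bigl((x_1)_++1\bigr)_+,\qquad f=x_1-2x_2+4y_1-2y_2 .
\]
At $x^*=0$ the set $I^0$ consists of the neurons $(x_1)_+$ and $y_1$. Their vectors $a_j$ are $(1,0)$ and $(0,1)$, so \eqref{eq:gp} holds. If $\alpha$ and $\beta$ are their entries of $\kappa$, then
\[
 g^0+J(\kappa)g^L=\bigl(1+\alpha(4\beta-2),\ 4\beta-2\bigr).
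\]
This vector never vanishes, so $\bar x$ is not C-stationary. It equals $(1,2)$ at $(\alpha,\beta)=(0,1)$ and $(-1,-2)$ at $(1,0)$, so $0\in\partial\Phi(0)$ by Proposition~\ref{prop:chain}. In particular, the set of matrices $J(\kappa)$ need not be convex, and its identification with $\partial\DNN(x^*)$ in \cite[Proposition~1]{YBL} requires a convex hull.

Finally, \eqref{eq:gp} cannot be dropped from the converse in Theorem~\ref{thm:main}(a). Adapting an example of \cite{YBL}, take one layer with $y_1=y_2=x_+$ and $f=y_1-y_2$. Then $\Phi\equiv0$, so $x^*=0$ is directionally stationary. Yet \eqref{eq:adj} requires the two multipliers of the second neuron to sum to $-1$.

\section{Conclusions and Future Research}

Under the hypothesis of \cite{YBL}, the strongly stationary points of the MPCC are exactly the points at which a Lagrangian of the embedded problem has no first-order descent direction. They are Clarke stationary, but the reverse implication holds for all problem data only where the network is differentiable. At a kink, strong stationarity is thus the more informative certificate. It would be useful to learn how much of the difference in solution quality between the two formulations, reported in \cite{YBL}, is due to this gap.

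\begin{thebibliography}{9}

\bibitem{BB} L.~Baumg\"artner and F.~Bethke. Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning. arXiv:2407.09639, 2024.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, New York, 1983.

\bibitem{GW} A.~Griewank and A.~Walther. First- and second-order optimality conditions for piecewise smooth objective functions. \emph{Optimization Methods and Software}, 31:904--930, 2016.

\bibitem{HKS} L.~C. Hegerhorst-Schultchen, C.~Kirches, and M.~C. Steinbach. Relations between abs-normal NLPs and MPCCs. Part~1: Strong constraint qualifications. \emph{Journal of Nonsmooth Analysis and Optimization}, 2, 2021. arXiv:2007.14654.

\bibitem{HG} P.~Hinz and S.~van~de Geer. Deep ReLU programming. arXiv:2011.14895, 2020.

\bibitem{JD} M.~Jordan and A.~G. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. arXiv:2003.01219, 2020.

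\bibitem{SS} H.~Scheel and S.~Scholtes. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. \emph{Mathematics of Operations Research}, 25:1--22, 2000.

\bibitem{YBL} D.~Yang, P.~Balaprakash, and S.~Leyffer. Modeling design and control problems involving neural network surrogates. arXiv:2111.10489, version of November 2021.

\end{thebibliography}

\end{document}
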